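# A SHORT PROOF OF THE OPTIMALITY CONDITIONS FOR RELAXED CONTROL OF ABSTRACT ELLIPTIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Bergounioux's optimality conditions for state-constrained control of an abstract elliptic variational inequality, relaxed by a fixed parameter $\alpha>0$. We keep her two qualification conditions and her boundedness assumption on Moreau-Yosida gradients. All the multipliers are read from one subgradient of one convex value function, so that no penalized problem is needed. The proof uses no compactness or coercivity, and it applies to local solutions.

**Key Words:** State Constraints, Variational Inequalities, Lagrange Multipliers, Value Function.

**AMS Subject Classification:** 49J40, 49K27, 90C48.

## 1. Introduction

This paper concerns first order conditions for the control of elliptic variational inequalities. Lagrange multipliers may fail to exist for such problems (Bergounioux & Mignot [3]). Bergounioux [1] therefore allows a gap $\alpha>0$ in the Fenchel equality that expresses the inequality. Her main result, [1, Theorem 5.3], is an optimality system for this relaxed problem. Its proof regularizes four functions and penalizes two constraints. It then establishes existence and strong convergence of the penalized solutions, derives their optimality system, bounds two families of multipliers and passes to the limit.

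We know of no other proof of the abstract theorem. For semilinear obstacle problems, Bergounioux [2] and Osmani, Haddou & Bensalem [12] again use penalization, combined with mathematical programming methods. For a smooth relaxed bilevel problem, Mefo Kue, Mehlitz & Raasch [11] obtain multipliers directly from Robinson's condition. That rule does not apply as it stands here: the data are nonsmooth, the gap may be finite only on a set with empty interior, and the state equation is qualified only in a subspace, in the manner of Bergounioux & Tiba [4].

Our proof rests on two observations. First, the assumption made in [1] to control the Moreau-Yosida approximations means that the two convex functions in the gap can be replaced, near the solution, by Lipschitz ones. Second, the only nonconvex term is bilinear, so that linearizing it produces an error of order $t^2$ along segments. A single convex value function then yields the whole system.

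The tools are classical. Linearization as a first step towards multipliers for state-constrained problems is used by Bergounioux & Tröltzsch [5]. The Lipschitz function is the Pasch-Hausdorff envelope (see Hiriart-Urruty [10]). Taking the maximum of the cost and the constraint is a standard device (Clarke [7, Chapter 6]), and so is reading multipliers from a value function (Ekeland & Temam [8], Rockafellar [13]). Our contribution is to combine them so as to remove the approximation argument.

Sections 2 and 3 describe the problem, Sections 4 and 5 contain the proof, and Section 6 treats the obstacle problem.

## 2. Setting of the Problem

Let $V\subset H\subset V'$ be real Hilbert spaces with continuous dense injections, and let $U$ be a real Hilbert space. We identify $H$ and $U$ with their duals, and the dual of $V'$ with $V$. Duality products are written $\langle\cdot,\cdot\rangle$; thus $\langle z,y\rangle=(z,y)_H$ for $z\in H$ and $y\in V$. The data are as follows:

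- $A\in\mathcal L(V,V')$, $B\in\mathcal L(U,H)$ and $f\in H$;
- $\Phi:V\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous (lsc), with conjugate $\Phi^*$ on $V'$;
- $g:H\to\mathbb R$ and $h:U\to\mathbb R$ are convex and continuous;
- $K\subset\operatorname{dom}\Phi$ and $U_{ad}\subset U$ are convex.

The control problem is

$$
\min\{\,g(y)+h(u)\mid Ay+\partial\Phi(y)\ni Bu+f,\ (y,u)\in K\times U_{ad}\,\}. \tag{$\mathcal P$}
$$

For a proper, convex, lsc function $\varphi$ on a Hilbert space $\mathcal H$, put
$$\varphi_\varepsilon(a)=\inf_{b\in\mathcal H}\Big\{\varphi(b)+\frac{|a-b|^2}{2\varepsilon}\Big\}.$$
This function is convex and Fréchet differentiable, $\varphi_\varepsilon\le\varphi$, and $\varphi_\varepsilon\to\varphi$ pointwise as $\varepsilon\to0$ (Brezis [6, Proposition 2.11]). Consider the property

$$
\begin{gathered}
\text{if } a_\varepsilon\in\operatorname{dom}\varphi \text{ converges strongly to } a\in\operatorname{dom}\varphi \text{ as }\varepsilon\to0,\\
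\text{then } \varphi'_\varepsilon(a_\varepsilon)\text{ remains bounded as }\varepsilon\to 0 .
\end{gathered}\tag{2.1}
$$

As in [1, (4.1)-(4.2)], we assume throughout that

$$
\Phi \text{ satisfies (2.1) on } V, \text{ and } \Phi^* \text{ satisfies (2.1) on } V'. \tag{2.2}
$$

All of these hypotheses are among those of [1]. We shall quote two further textbook facts.

**THEOREM 2.1.** ([8, Chapter I, Lemma 2.1 and Proposition 5.2]) *Let $v$ be a convex function from a normed space to $[-\infty,+\infty]$. If $v$ is finite at a point and bounded above near it, then $v$ has a subgradient at that point.*

**THEOREM 2.2.** ([7, Propositions 2.2.7 and 2.3.12]) *Let $F_1,F_2$ be continuous, convex, real functions on a Banach space, and let $F=\max(F_1,F_2)$. Every element of $\partial F(e)$ has the form $\mu_1\zeta_1+\mu_2\zeta_2$, where*
$$\zeta_i\in\partial F_i(e),\qquad \mu_i\ge0,\qquad \mu_1+\mu_2=1,\qquad \mu_i\,[F_i(e)-F(e)]=0 .$$

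## 3. The Relaxed Problem

Recall that

$$
z\in\partial\Phi(y)\iff y\in\partial\Phi^*(z)\iff\Phi(y)+\Phi^*(z)=\langle z,y\rangle . \tag{3.1}
$$

The relaxation of [1] treats $z$ as a second control and weakens the last equality. Fix $\alpha>0$ and $R>0$, and set
$$B_R^*=\{z\in H\cap\operatorname{dom}\Phi^*\mid |z|_H\le R\},\qquad C=K\times U_{ad}\times B_R^* .$$
The set $C$ is convex. For $x=(y,u,z)\in C$ we write
$$
\begin{aligned}
J(x)&=g(y)+h(u),\\
T(x)&=Ay-Bu-f+z,\\
G(x)&=\Phi(y)+\Phi^*(z)-(y,z)_H-\alpha .
\end{aligned}
$$
The relaxed problem reads

$$
\min\{\,J(x)\mid x\in C,\ T(x)=0,\ G(x)\le0\,\}. \tag{$\mathcal P_\alpha$}
$$

In what follows, $x_\alpha=(y_\alpha,u_\alpha,z_\alpha)$ is a given solution of $(\mathcal P_\alpha)$. It is enough that it be a local solution for the norm of $V\times U\times H$. Existence and the limit $\alpha\to0$ are separate questions, discussed in [1, Section 3].

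## 4. Convexification of $(\mathcal P_\alpha)$

### 4.1. Lipschitz substitutes for $\Phi$ and $\Phi^*$

Assumption (2.2) enters only through the following lemma.

**LEMMA 4.1.** *Let $\varphi$ be a proper, convex, lsc function on $\mathcal H$ satisfying (2.1), and let $\bar a\in\operatorname{dom}\varphi$. There is a convex Lipschitz function $\hat\varphi:\mathcal H\to\mathbb R$ which equals $\varphi$ at all points of $\operatorname{dom}\varphi$ near $\bar a$, and such that $\partial\hat\varphi(\bar a)\subset\partial\varphi(\bar a)$.*

*Proof* - Let $D_n=\{a\in\operatorname{dom}\varphi\mid |a-\bar a|<1/n\}$. For some integer $n\ge 1$,
$$|\varphi'_\varepsilon(a)|\le n\qquad\text{for all } a\in D_n \text{ and } 0<\varepsilon<1/n .$$
Otherwise there are $a_n\in D_n$ and $\varepsilon_n<1/n$ with $|\varphi'_{\varepsilon_n}(a_n)|>n$. Along a subsequence the $\varepsilon_n$ are distinct, and the family equal to $a_n$ for $\varepsilon=\varepsilon_n$ and to $\bar a$ elsewhere contradicts (2.1).

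With this $n$, define the convex function
$$\hat\varphi(a)=\inf_{b\in\mathcal H}\{\varphi(b)+n|a-b|\}\ \le\ \varphi(a).$$
For $a\in D_n$, $b\in\mathcal H$ and $\varepsilon<1/n$, the convexity of $\varphi_\varepsilon$ gives
$$\varphi_\varepsilon(a)\le\varphi_\varepsilon(b)+n|a-b|\le\varphi(b)+n|a-b| .$$
Letting $\varepsilon\to0$, we see that $\hat\varphi=\varphi$ on $D_n$. Since $\hat\varphi(\bar a)$ is finite and $\hat\varphi(a)\le\hat\varphi(a')+n|a-a'|$ for all $a,a'$, the function $\hat\varphi$ is finite and Lipschitz. The inclusion holds because $\hat\varphi\le\varphi$, with equality at $\bar a$. ■

We call $\Psi:V\to\mathbb R$ the function so obtained from $\Phi$ at $y_\alpha$, and $\Theta:V'\to\mathbb R$ the one obtained from $\Phi^*$ at $z_\alpha$.

### 4.2. Linearization of the bilinear term

We give each of the four convex functions its own variable. Let
$$E=H\times U\times V\times V',\qquad \iota(y,u,z)=(y,u,y,z),\qquad e_\alpha=\iota x_\alpha .$$
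The map $\iota:V\times U\times H\to E$ is linear and continuous. For $e=(e_1,e_2,e_3,e_4)\in E$, set
$$
\begin{aligned}
F_1(e)&=g(e_1)+h(e_2)-J(x_\alpha),\\
F_2(e)&=\Psi(e_3)+\Theta(e_4)-\langle z_\alpha,e_3\rangle-\langle e_4,y_\alpha\rangle+\langle z_\alpha,y_\alpha\rangle-\alpha,\\
F(e)&=\max\,(F_1(e),F_2(e)).
\end{aligned}
$$
These functions are convex and continuous on $E$. We have $F_1(e_\alpha)=0$ and $F_2(e_\alpha)=G(x_\alpha)\le0$, hence $F(e_\alpha)=0$.

**LEMMA 4.2.** *If $x\in C$ and $T(x)=0$, then $F(\iota x)\ge0$.*

*Proof* - Suppose that $F_1(\iota x)<0$ and $F_2(\iota x)<0$, where $x=(y,u,z)$. For $0<t\le 1$, the point $x_t=x_\alpha+t(x-x_\alpha)$ lies in $C$ and satisfies $T(x_t)=0$. When $t$ is small, $\Psi=\Phi$ at its first component and $\Theta=\Phi^*$ at its third. Expanding the bilinear term and using the convexity of $F_2$, we get
$$G(x_t)=F_2(\iota x_t)-t^2(y-y_\alpha,z-z_\alpha)_H\le t\,F_2(\iota x)-t^2(y-y_\alpha,z-z_\alpha)_H .$$
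So $x_t$ is feasible for all small $t>0$. But $J(x_t)-J(x_\alpha)\le t\,F_1(\iota x)<0$, which contradicts the local optimality of $x_\alpha$. ■

## 5. Optimality Conditions for $(\mathcal P_\alpha)$

### 5.1. The qualification conditions

The first condition of [1] concerns the nonconvex constraint.

$(H_1)$ *If $G(x_\alpha)=0$, then for each $(z^*,y^*)\in\partial\Phi(y_\alpha)\times\partial\Phi^*(z_\alpha)$ there is $\tilde x=(\tilde y,\tilde u,\tilde z)\in C$ with $T(\tilde x)=0$ and*

$$
\langle z^*-z_\alpha,\tilde y-y_\alpha\rangle+(y^*-y_\alpha,\tilde z-z_\alpha)_H<0 . \tag{5.1}
$$

REMARK 5.1. In [1], inequality (5.1) is first written as
$$[\Phi(y_\alpha)-\Phi(y^*)-\langle\tilde z,y_\alpha-y^*\rangle]+[\Phi^*(z_\alpha)-\Phi^*(z^*)-\langle z_\alpha-z^*,\tilde y\rangle]<2\alpha .$$
The two forms are equivalent, as is noted there. Indeed, (3.1) gives $\Phi(y^*)=\langle z_\alpha,y^*\rangle-\Phi^*(z_\alpha)$ and $\Phi^*(z^*)=\langle z^*,y_\alpha\rangle-\Phi(y_\alpha)$. When $G(x_\alpha)=0$, the left side above is therefore $2\alpha$ plus the left side of (5.1).

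The second condition concerns the state equation.

$(H_2)$ *There are a linear subspace $W\subset V'$ with a norm $|\cdot|_W$, a number $\rho>0$ and a set $\mathcal M\subset C$, bounded in $V\times U\times H$, such that*
$$\{w\in W\mid |w|_W\le\rho\}\subset T(\mathcal M).$$

In [1], $W$ is also required to be complete, separable, and continuously and densely embedded in $V'$. We do not need these properties.

### 5.2. The optimality system

**THEOREM 5.1.** *Let the hypotheses of Section 2 hold, including (2.2). Let $x_\alpha$ be a local solution of $(\mathcal P_\alpha)$, and assume $(H_1)$ and $(H_2)$. Then there exist*
$$(y^g,u^h,z^*,y^*)\in\partial g(y_\alpha)\times\partial h(u_\alpha)\times\partial\Phi(y_\alpha)\times\partial\Phi^*(z_\alpha)\subset H\times U\times V'\times V$$
*and $(q_\alpha,\lambda_\alpha)\in W'\times\mathbb R^+$ with the following properties.*

*For all $y\in K$ with $A(y-y_\alpha)\in W$,*
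$$
(y^g,y-y_\alpha)_H+\langle q_\alpha,A(y-y_\alpha)\rangle+\lambda_\alpha\langle z^*-z_\alpha,y-y_\alpha\rangle\ge0. \tag{5.2}
$$
*For all $u\in U_{ad}$ with $B(u-u_\alpha)\in W$,*
$$
(u^h,u-u_\alpha)_U-\langle q_\alpha,B(u-u_\alpha)\rangle\ge0. \tag{5.3}
$$
*For all $z\in B_R^*$ with $z-z_\alpha\in W$,*
$$
\langle q_\alpha,z-z_\alpha\rangle+\lambda_\alpha(y^*-y_\alpha,z-z_\alpha)_H\ge0. \tag{5.4}
$$
*Finally,*
$$
\lambda_\alpha\,[\Phi(y_\alpha)+\Phi^*(z_\alpha)-(y_\alpha,z_\alpha)_H-\alpha]=0. \tag{5.5}
$$

*Proof* - For $(p,w)\in E\times W$, define
$$v(p,w)=\inf\{\,F(\iota x+p)\mid x\in C,\ T(x)=w\,\},$$
with $\inf\emptyset=+\infty$. This function is convex, since $F$ and $C$ are convex and $T$ is affine. Lemma 4.2 and $F(e_\alpha)=0$ give $v(0,0)=0$.

• *The function $v$ is bounded above near $(0,0)$.* Choose $r>0$ such that $F(e)\le1$ whenever $|e-e_\alpha|_E\le2r$. Then choose $\tau\in\,]0,1]$ such that $\tau|\iota x-e_\alpha|_E\le r$ for all $x\in\mathcal M$. Let $|p|_E\le r$ and $|w|_W\le\tau\rho$. By $(H_2)$, some $x\in\mathcal M$ satisfies $T(x)=w/\tau$. The point $x'=x_\alpha+\tau(x-x_\alpha)$ lies in $C$ and $T(x')=w$. Hence $v(p,w)\le F(\iota x'+p)\le1$.

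• *A subgradient of $v$ gives the multipliers.* By Theorem 2.1, $v$ has a subgradient $(\zeta,-q)\in E'\times W'$ at $(0,0)$. Thus, for all $p\in E$ and all $x\in C$ with $T(x)\in W$,

$$
F(\iota x+p)\ge\langle\zeta,p\rangle-\langle q,T(x)\rangle . \tag{5.6}
$$

The choice $x=x_\alpha$ shows that $\zeta\in\partial F(e_\alpha)$. We apply Theorem 2.2, noting that $F_1$ and $F_2$ are sums of functions of separate variables:
$$\zeta=\big(\mu_1y^g,\ \mu_1u^h,\ \mu_2(z^*-z_\alpha),\ \mu_2(y^*-y_\alpha)\big).$$
Here $\mu_1,\mu_2\ge0$, $\mu_1+\mu_2=1$, $\mu_2G(x_\alpha)=0$, and
$$
\begin{gathered}
y^g\in\partial g(y_\alpha),\qquad u^h\in\partial h(u_\alpha),\\
z^*\in\partial\Psi(y_\alpha)\subset\partial\Phi(y_\alpha),\qquad y^*\in\partial\Theta(z_\alpha)\subset\partial\Phi^*(z_\alpha).
\end{gathered}
$$
Next take $p=e_\alpha-\iota x$ in (5.6). For all $x=(y,u,z)\in C$ with $T(x)\in W$, we obtain

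$$
\begin{aligned}
&\mu_1\big[(y^g,y-y_\alpha)_H+(u^h,u-u_\alpha)_U\big]\\
&\quad+\mu_2\big[\langle z^*-z_\alpha,y-y_\alpha\rangle+(y^*-y_\alpha,z-z_\alpha)_H\big]+\langle q,T(x)\rangle\ge0 .
\end{aligned}\tag{5.7}
$$

• *The coefficient $\mu_1$ is positive.* Otherwise $\mu_2=1$, so that $G(x_\alpha)=0$. Then (5.7), at the point $\tilde x$ provided by $(H_1)$, contradicts (5.1).

Set $\lambda_\alpha=\mu_2/\mu_1$ and $q_\alpha=q/\mu_1$. Relation (5.5) follows from $\mu_2G(x_\alpha)=0$. At the points $(y,u_\alpha,z_\alpha)$, $(y_\alpha,u,z_\alpha)$ and $(y_\alpha,u_\alpha,z)$, the map $T$ takes the values $A(y-y_\alpha)$, $-B(u-u_\alpha)$ and $z-z_\alpha$. Inserting these points in (5.7) gives (5.2), (5.3) and (5.4). ■

Theorem 5.1 contains [1, Theorem 5.3]: relations (5.2)-(5.5) above are relations (5.4)-(5.7) of that paper. Its Corollaries 5.1 and 5.2 follow as well.

**COROLLARY 5.1.** *Under the assumptions of Theorem 5.1, relation (5.2) remains true with its last term replaced by*
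$$\lambda_\alpha[\Phi(y)+\Phi^*(z_\alpha)-(y,z_\alpha)_H-\alpha],$$
*and (5.4) remains true with its last term replaced by*
$$\lambda_\alpha[\Phi(y_\alpha)+\Phi^*(z)-(y_\alpha,z)_H-\alpha].$$
*If $g$ and $h$ are Gâteaux differentiable, then $y^g=g'(y_\alpha)$ and $u^h=h'(u_\alpha)$.*

*Proof* - The subgradient inequalities for $z^*$ and $y^*$ give
$$
\begin{aligned}
\langle z^*-z_\alpha,y-y_\alpha\rangle&\le G(y,u_\alpha,z_\alpha)-G(x_\alpha),\\
(y^*-y_\alpha,z-z_\alpha)_H&\le G(y_\alpha,u_\alpha,z)-G(x_\alpha).
\end{aligned}
$$
Multiply by $\lambda_\alpha$ and use (5.5). The last assertion holds because the gradient is then the only subgradient. ■

REMARK 5.2. The proof separates the roles of the two conditions. Without $(H_1)$, it still gives the Fritz John inequality (5.7). Condition $(H_2)$ always holds with $W=\{0\}$ and $\mathcal M=\{x_\alpha\}$. So $(H_1)$ alone gives (5.7), with $\mu_1>0$, for all $x\in C$ that satisfy the state equation.

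## 6. Example of the Obstacle Problem

Let $\Omega\subset\mathbb R^n$ be open and bounded. Take $V=H_0^1(\Omega)$, $H=U=L^2(\Omega)$ and $B=Id$, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$. With $z_d\in L^2(\Omega)$ and $M>0$, let
$$g(y)=\tfrac12\|y-z_d\|^2,\qquad h(u)=\tfrac M2\|u\|^2 .$$
Let $\Phi$ be the indicator function of $K=\{y\in V\mid y\ge0\}$, so that $\Phi^*$ is the indicator function of the polar cone. Assumption (2.2) holds, since the Moreau-Yosida gradient of an indicator function vanishes on its domain.

Put $\xi=-z$ and $\Xi_R=\{\xi\in L^2(\Omega)\mid\xi\ge0,\ \|\xi\|\le R\}$. The constraints of $(\mathcal P_\alpha)$ become
$$(y,u,\xi)\in \mathcal D:=K\times U_{ad}\times\Xi_R,\qquad Ay=f+u+\xi,\qquad (y,\xi)\le\alpha .$$
We recover [1, Theorem 6.1].

**THEOREM 6.1.** *Let $(y_\alpha,u_\alpha,\xi_\alpha)$ be a local solution, and assume the following.*

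*i. If $(y_\alpha,\xi_\alpha)=\alpha$, some $(\tilde y,\tilde u,\tilde\xi)\in\mathcal D$ satisfies $A\tilde y=f+\tilde u+\tilde\xi$ and $(\tilde y,\xi_\alpha)+(y_\alpha,\tilde\xi)<2\alpha$.*

*ii. For some $p\in[1,+\infty[$, the image of a bounded subset of $\mathcal D$ under $(y,u,\xi)\mapsto Ay-f-u-\xi$ contains a ball of $L^p(\Omega)$ centered at $0$.*

*Then there exists $(q_\alpha,\lambda_\alpha)\in L^{p'}(\Omega)\times\mathbb R^+$ such that $\lambda_\alpha[(y_\alpha,\xi_\alpha)-\alpha]=0$ and*
$$
\begin{aligned}
(y_\alpha-z_d+\lambda_\alpha\xi_\alpha,\,y-y_\alpha)+\langle q_\alpha,A(y-y_\alpha)\rangle&\ge0 &&\forall y\in K,\ A(y-y_\alpha)\in L^p(\Omega),\\
M(u_\alpha,u-u_\alpha)-\langle q_\alpha,u-u_\alpha\rangle&\ge0 &&\forall u\in U_{ad},\ u-u_\alpha\in L^p(\Omega),\\
\lambda_\alpha(y_\alpha,\xi-\xi_\alpha)-\langle q_\alpha,\xi-\xi_\alpha\rangle&\ge0 &&\forall \xi\in\Xi_R,\ \xi-\xi_\alpha\in L^p(\Omega).
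\end{aligned}
$$

*Proof* - Any $z^*\in\partial\Phi(y_\alpha)$ and $y^*\in\partial\Phi^*(z_\alpha)$ satisfy

$$
\langle z^*,y-y_\alpha\rangle\le0\quad\forall y\in K,\qquad (y^*,z-z_\alpha)\le0\quad\forall z\in B_R^* . \tag{6.1}
$$

If $(y_\alpha,\xi_\alpha)=\alpha$, the left side of (5.1) is thus at most $(\tilde y,\xi_\alpha)+(y_\alpha,\tilde\xi)-2\alpha$, so that i. implies $(H_1)$. Assumption ii. forces $L^p(\Omega)\subset V'$ and is $(H_2)$ with $W=L^p(\Omega)$. We apply Theorem 5.1. By (6.1), the terms containing $z^*$ and $y^*$ may be dropped from (5.2) and (5.4). ■

## 7. Conclusion

The optimality system of [1] follows from two short lemmas and the existence of a subgradient of a convex value function. Since no auxiliary problem has to be solved, several hypotheses of [1] play no part in it: the compactness of $V\subset H$, the coercivity of $A$ and $h$, the closedness of $K$ and $U_{ad}$, the regularity theory for the inequality, and the separability of $W$. As in [1], the parameter $\alpha$ is fixed and positive, and no claim is made about the multipliers as $\alpha\to0$.
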